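# Order and Onset of Causal Effects in Dynamic Causal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine how large a fixed transition matrix must be to reproduce exactly the trajectory of a Dynamic Causal Network after an intervention. We also determine how long an effect can remain exactly zero before it appears. Our networks have time-invariant mechanisms, arcs that cross at most one time slice, confounders with unrestricted domains, and any initial distribution. Fix a graph and a query whose treatment is an ancestor of the outcome at infinitely many horizons. As the number $d$ of values per observed variable grows, the worst case of both quantities is $\Theta(d^\sigma)$, where $\sigma$ is a maximum flow in the moral graph of the outcome's ancestors. If $\sigma$ is infinite, no finite matrix suffices in general. With $w$ observed variables per slice, static confounders give $\sigma\le w$, while dynamic confounders of finite time span raise the largest exponent to exactly $w^2$. For $w\ge4$ binary variables we construct a stationary, strictly positive network of finite span in which an identifiable effect first alters the distribution of a later slice after $2^{(w-1)(w-3)}$ steps. The corresponding upper bound is $2^{w^2}+w$.

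## 1 Introduction

Dynamic Causal Networks (DCN) were introduced by Blondel, Arias and Gavaldà [1] to predict how a system evolves after an intervention. Their analysis separates *static* confounders, which act within a time slice, from *dynamic* ones, which join consecutive slices.

With static confounders, the observational transition matrix $T$ takes over again one step after the intervention [1, Theorem 1]. For $w$ variables with $d$ values each, the powers of one matrix of size $d^w$ therefore give the whole trajectory. With dynamic confounders, their algorithms identify a new matrix $M_t$ at every step [1, Theorems 3 and 7]. We ask how far the static result can be improved and extended. When does one matrix suffice, and how small can it be?

Later work on this model has addressed identifiability. Jahn, Karnik and Schulman [2] bound the number of slices needed to decide it. Their bounds concern the graph and do not describe the trajectory.

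For Dynamic Bayesian Networks, the literature on inference provides upper bounds. It is enough to propagate a table over an interface that separates the past from the future [3, 4], and a good interface may extend over several slices [5]. Our upper bound is of this kind. Such bounds leave open whether an unrelated linear representation could be much smaller. Likewise, the classical tests for equivalence of probabilistic automata take the dimension of a representation as given [6].

Ranks have been related to disjoint paths or cuts in linear systems [7], Gaussian models [8], deterministic finite networks [9] and tensor networks [10, 11]. For discrete latent models they have been related to d-separation under faithfulness and full-rank assumptions [12]. Our lower bound has to meet three restrictions together: the factors are conditional distributions, they are the same in every slice, and only one number per horizon is read. We know of no earlier lower bound that matches the interface bounds on every graph, even without confounders.

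For illustration we borrow the traffic network of [1]. The loads on two roads determine today's travel time, which affects both loads tomorrow. If unobserved weather affects both roads on the same day, the worst-case size of the smallest matrix is $\Theta(d)$. If the weather instead reaches the second road a day after the first, it is $\Theta(d^2)$. If both kinds of weather occur, there may be no finite matrix.

We prove the following results.

- For every graph and every persistent query (Definition 2), the worst-case size of the smallest matrix is $\Theta(d^\sigma)$, for a flow value $\sigma$. So is the latest time at which an effect can first appear. If $\sigma=\infty$, neither is bounded, even for a fixed $d$ (Section 4).
- Among graphs whose dynamic time spans are all at most $s<w$, the largest exponent is $w(s+1)$. Over all finite spans it is $w^2$ (Section 5.1).
- A lower bound of $2^{w^2-O(w)}$ holds with finite span, binary variables, a stationary positive distribution and an unconfounded treatment. In this example $M_t=T$ throughout the waiting period (Section 5.2).
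- If positivity and stationarity are dropped, an effect in a binary network of finite span can be zero for $2^{w^2/4-O(w)}$ steps and later come arbitrarily close to one (Section 5.3).

## 2 Previous Definitions and Results

This section fixes the model and recalls the factorization that we use.

### 2.1 Dynamic Causal Networks

A graph $G$ has a set $V$ of $w$ observed metavariables and finitely many confounders. A confounder has no parents and two observed children. Each arc has lag $0$ or $1$, and the arcs of lag $0$ form no cycle. Unrolling $G$ over the integers gives an acyclic graph $\hat G$. The *family* of a node consists of the node and its parents. A node counts as its own ancestor.

**Definition 1 (DCN)** A DCN on $G$ assigns a distribution on a countable set to each confounder, and a conditional distribution given its parents to each observed metavariable. These generate every slice $t\ge1$. Slice $0$, including its confounders, has an arbitrary joint distribution. The DCN is *$d$-valued* if each observed metavariable has at most $d$ values.

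Our upper bounds also hold for continuous confounders, with integrals in place of sums.

**Definition 2 (Query)** A query consists of a set $X$ of observed nodes in a slice $t_x\ge1$ and a set $Y\subseteq V$. It is *persistent* if $X$ contains an ancestor of $Y_t$ for infinitely many $t$.

The intervention $do(X=x)$ replaces the conditional distributions of $X$ by point masses. If a query is not persistent, the intervention eventually has no effect on $Y_t$.

### 2.2 C-components and Dynamic Time Span

Link two observed nodes when they share a confounder. The *C-components* of a set of nodes are the connected components of its observed nodes under these links.

For a set $S$ of observed nodes, let $Q[S]$ be the product of their conditional distributions, averaged over the confounders. Tian and Pearl [13] show that the observed distribution of a set closed under parents is the product of $Q[C]$ over its C-components $C$. They also show that each $Q[C]$ can be computed from this distribution when it is positive. In our setting, the components that touch slice $0$ or its confounders are merged into one.

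We say that $G$ has *span at most $s$* if every C-component of $\hat G$ lies within $s+1$ consecutive slices. In the terms of [1], every variable has dynamic time span at most $s$. A component that contains two copies of a metavariable is invariant under a shift, and hence infinite. A finite span is therefore at most $w-1$.

Suppose the span is at most $s$ and $t>t_x+s$. Dividing the factorizations up to times $t$ and $t-1$ gives, on histories of positive probability,

$$P(V_t\mid V_0,\dots,V_{t-1},do(X=x))=\prod_C\frac{Q[C_{\le t}]}{Q[C_{\le t-1}]}.\tag{1}$$

Here $C$ ranges over the C-components that meet slice $t$, and $C_{\le t}$ is the part of $C$ up to time $t$. Without an intervention the same formula holds for $t>s+1$.

The slices are treated as a first-order Markov chain in [1, Sections 3 and 4]. A graph with dynamic confounders does not imply this property, and we do not assume it.

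## 3 Order, Onset and Throughput

We now define the two quantities to be bounded and the graph parameter that governs them. For a value $y$ of $Y$, the *trajectory* is

$$f_x(t)=P(Y_t=y\mid do(X=x)),\qquad t>t_x.$$

**Definition 3 (Order)** The order of a sequence $f$ is the least $R$ such that $f(t)=\mathbf bM^t\mathbf a$ for all large $t$, for some $R\times R$ matrix $M$ and vectors $\mathbf b,\mathbf a$. It is infinite if there is no such $R$.

The matrix need not be stochastic, and it may depend on the whole model and on $x$ and $y$. A lower bound on the order thus applies to every formula built from the powers of one matrix.

**Definition 4 (Onset)** The onset of the effect of $x$ against $x'$ is the least $t-t_x\ge1$ with $f_x(t)\ne f_{x'}(t)$, when there is one.

**Lemma 1 (Gaps)** *If $f$ is not eventually zero and has arbitrarily late runs of $m-1$ zeros, then its order is at least $m$.*

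*Proof* There are arbitrarily large $t$ with $f(t)=\dots=f(t+m-2)=0$ and $f(t+m-1)\ne0$. The Hankel matrix $(f(t+i+j))_{0\le i,j<m}$ is then anti-triangular and invertible. For large $t$, a representation of size $R$ bounds its rank by $R$. ∎

Let $\mathcal A$ be the set of ancestors of $Y_0$ in $\hat G$, confounders included. The *moral graph* of a set closed under parents joins two nodes when they lie in the family of a common member of the set. Its edges change time by at most one.

**Definition 5 (Throughput)** The throughput $\sigma=\sigma(G,Y)$ is the supremum of the number of one-way infinite paths in the moral graph of $\mathcal A$ of which no two share an observed node.

The paths may share confounders.

A node at time $-j$ has *depth* $j$. When we study a horizon $t$, we shift $Y_t$ to $Y_0$, so that time $t-j$ has depth $j$.

The metavariables present in $\mathcal A$ at depth $j$ determine those present at depth $j+1$. These sets therefore repeat with some period $p$ from some depth $j_0\ge1$ on. Let $\mathcal W$ be the set of nodes of $\hat G$ that is invariant under shifts by $p$ and agrees with $\mathcal A$ at depths $j\ge j_0$. It is closed under parents. The moral graphs of $\mathcal W$ and $\mathcal A$ agree at depths greater than $j_0$.

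**Definition 6 (Schedule)** A schedule gives each $v\in\mathcal W$ an interval $I_v=[\alpha_v,\beta_v]$ with integer endpoints, such that:

1. moving a node forward by $p$ slices adds $1$ to both endpoints;
2. nodes adjacent in the moral graph have intersecting intervals;
3. the interval of a confounder is a single point.

Its *cost* is the sum of $\beta_v-\alpha_v$ over $p$ consecutive slices.

For a schedule, put $S_k=\{v:\alpha_v\le k<\beta_v\}$. This set contains only observed nodes, and its size equals the cost.

Call a two-way infinite path *periodic* if it is invariant under a shift by a positive multiple of $p$. The next lemma is a form of Orlin's duality for periodic flows [14].

**Lemma 2 (Paths and schedules)** *If $\mathcal A$ has no infinite C-component, then $\sigma$ is finite and there is a schedule of cost $\sigma$. Moreover, the moral graph of $\mathcal W$ has $\sigma$ periodic paths of which no two share an observed node. Otherwise $\sigma=\infty$, and that graph has a periodic path consisting of confounders.*

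*Proof* Form a finite network on the nodes of $\mathcal W$ in $p$ consecutive slices. It has an arc from $u$ to $v$ with gain $h$ whenever $u$ is adjacent to $v$ moved forward by $hp$ slices. Maximize the total gain of a nonnegative circulation that sends at most one unit through each observed node.

The dual program minimizes $\sum_v(\beta_v-\alpha_v)$. Its constraints are $\beta_u-\alpha_v\ge h$ for each arc, and $\beta_v\ge\alpha_v$ for each node, with equality for confounders. Every edge gives arcs in both directions, so the integral dual solutions are exactly the schedules.

Suppose the maximum $\mu$ is finite. Network matrices are totally unimodular, so both programs have integral optima of value $\mu$. Decompose the circulation into simple cycles. No two of them share an observed node. A cycle of gain $h>0$ lifts to $h$ disjoint paths, each invariant under a shift by $hp$. We obtain at least $\mu$ periodic paths, and their past tails show that $\sigma\ge\mu$.

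Conversely, take an infinite path in the moral graph of $\mathcal A$. Along its tail the intervals tend to $-\infty$, and consecutive intervals intersect. The path therefore meets $S_k$ for every sufficiently negative $k$. Thus $\sigma\le\mu$.

If the maximum is infinite, some simple cycle of confounders has positive gain. It lifts to a periodic path of confounders. Consecutive confounders on this path share a child, so $\mathcal A$ has an infinite C-component.

Finally, the confounders of an infinite C-component of $\mathcal A$ contain an infinite path, by König's lemma. Its tails give $\sigma=\infty$, so the maximum cannot be finite. ∎

The proof computes $\sigma$ by one flow problem on $p$ slices. For $Y=V$ the sets of ancestral metavariables shrink with depth, so $p=1$.

## 4 The Size of the Transition Matrix

We turn a schedule into a transition matrix, and then use the periodic paths to show that its size is optimal up to a constant factor.

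### 4.1 Upper Bound

**Theorem 1** *Let $\sigma<\infty$. There is an integer $j_1$, depending only on $G$ and $Y$, with the following property. Every $d$-valued DCN on $G$ has a matrix $M$ of size at most $d^\sigma$ and vectors $\mathbf b_y$ such that, for each intervention, there are vectors $\mathbf a_0,\dots,\mathbf a_{p-1}$ with*

$$f_x(t_x+j_1+np+r)=\mathbf b_yM^n\mathbf a_r\qquad(n\ge0,\ 0\le r<p).$$

*Every trajectory has order at most $pd^\sigma$, and every onset is less than $j_1+pd^\sigma$. If the observed distribution is positive, $M$ and $\mathbf b_y$ can be computed from it.*

*Proof* Take a schedule of cost $\sigma$. The intervals in the family of a node $u\in\mathcal W$ intersect pairwise, so they all contain their largest left endpoint. Call this point $k(u)$.

Choose $k_1$ so that $\alpha_v\le k_1$ implies that $v$ has depth greater than $j_0$. For a horizon $t$, let $k_0$ be the largest $\beta_v$ among nodes of depth at least $t-t_x$. Increasing $t$ by $p$ decreases $k_0$ by one. Choose $j_1>j_0$ so that $k_0\le k_1$ whenever $t-t_x\ge j_1$.

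The probability $f_x(t)$ is a sum over the values of the ancestors of $Y_t$ in slices $0,\dots,t$. The summand has one factor for slice $0$, one for each later node, and the indicator of $Y_t=y$. Arrange these factors in groups.

- Group $k_0$ contains the factor of slice $0$ and the factors of later nodes $u\in\mathcal W$ with $k(u)\le k_0$. It includes the point masses on $X$.
- For $k_0<k\le k_1$, group $k$ contains the factors of the nodes with $k(u)=k$.
- Group $k_1+1$ contains all remaining factors.

Let $k_0\le k\le k_1$. If a variable $v$ occurs in a group numbered at most $k$, then $\alpha_v\le k$. In particular its depth exceeds $j_0$, so its children in $\mathcal A$ lie in $\mathcal W$. If it also occurs in a later group, then $\beta_v>k$. Hence the groups up to $k$ share only variables of $S_k$ with the later groups.

For a middle group $k$, define a matrix with rows indexed by the values of $S_k$ and columns by those of $S_{k-1}$. An entry is zero if the two assignments disagree on $S_k\cap S_{k-1}$. Otherwise it is the product of the factors in the group, summed over the variables with $I_v=\{k\}$. By time invariance, this is the same matrix $M$ for every $k$.

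Sum the first group over its variables outside $S_{k_0}$, and the last group over its variables outside $S_{k_1}$. This gives

$$f_x(t)=\mathbf b_yM^{k_1-k_0}\mathbf a.$$

In absolute time, the first group is the same for horizons $t$ and $t+p$. Thus $\mathbf a$ depends on $t$ only modulo $p$. Absorbing a fixed power of $M$ into it gives the formula.

The linear map $(\mathbf a_0,\dots,\mathbf a_{p-1})\mapsto(\mathbf a_1,\dots,\mathbf a_{p-1},M\mathbf a_0)$ advances time by one, which bounds the order. If $\mathbf b_yM^n(\mathbf a_r-\mathbf a'_r)$ vanishes for $n<d^\sigma$, it vanishes for all $n$ by Cayley–Hamilton. This bounds the onset.

No confounder lies in any $S_k$, so each occurs in only one group. After the confounders are summed out, the node factors of each middle or last group form a product of terms $Q[C]$ for whole C-components of the ancestors of $Y_t$. The last claim follows from Section 2.2. ∎

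### 4.2 Lower Bound

A path in the moral graph can pass between two parents of a common child, so a counter cannot simply be sent along it. Instead, every node guesses a counter and the children verify the guesses. A flag reports to $Y$ whether all verifications succeeded. Collecting local tests in this way is familiar from hardness proofs for inference [15], and coprime counters are familiar from unary automata [16].

Fix a persistent query. Then $\mathcal A$ is infinite and $\sigma\ge1$. Suppose first that $\sigma$ is finite, and take the paths $\pi_1,\dots,\pi_\sigma$ of Lemma 2. Let $q\ge j_0+2$ be a multiple of $p$ such that a shift by $q$ preserves each path. For an integer $k\ge1$, put

$$t_1=t_x+j_0+w+2,\qquad m_i=1+ikq\,\sigma!,\qquad m=m_1\cdots m_\sigma.$$

The $m_i$ are coprime to $q$ and to each other. Indeed, a prime dividing $m_i$ and $m_j$ with $i\ne j$ would divide $j-i$, and hence $\sigma!$.

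Write $[j]=j$ for $0\le j<q$, and $[j]=q+(j\bmod q)$ otherwise. Note that $[[j]+1]=[j+1]$.

**Labels.** Every node draws a uniform label, independently of everything else. The label consists of a guessed depth $\lambda\in\{0,\dots,2q-1\}$, a guessed time $\tau\in\{0,\dots,t_1\}$, and counters in $\{0,\dots,m_\sigma-1\}$. A confounder has $\sigma$ counters $c_1,\dots,c_\sigma$. An observed node has a single counter, which serves as $c_i$ for every $i$.

**Flags.** An observed node also has a binary flag. In slice $0$ the flag is $1$ exactly when $\tau=0$. A later node $u$ has flag $1$ exactly when all its observed parents have flag $1$ and its family passes three tests.

- **(T1)** For each parent $v$, with lag $e$, we have $\lambda_v=[\lambda_u+e]$ and $\tau_u=\min(\tau_v+e,t_1)$.
- **(T2)** If $\lambda_u\ge j_0$, place the family so that $u$ has depth $\lambda_u$. For every $i$ and every edge $vv'$ of $\pi_i$ within this family,
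$$c_i(v)-c_i(v')\equiv\operatorname{depth}(v)-\operatorname{depth}(v')\pmod{m_i}.$$
- **(T3)** Every member with $\lambda=j_0+1$ or $\tau=t_x+1$ has all its counters equal to $0$.

These rules use only a node's own label and the values of its parents, and they are the same in every slice $t\ge1$.

**The values $x,x',y$.** The *honest labelling* for horizon $t$ gives a node of depth $j$ the guesses $\lambda=[j]$ and $\tau=\min(t-j,t_1)$. If $j\ge j_0$ and the node lies on $\pi_i$, it gets $c_i=(j-j_0-1)\bmod m_i$. Counters not assigned by this rule are $0$. The labelling is well defined because an observed node lies on at most one path.

By persistence, there is a residue $t^*$ such that $X$ contains an ancestor of $Y_t$ whenever $t\equiv t^*\pmod q$ and $t-t_x\ge j_0$. Call $t\ge t_1+q$ *good* if

$$t\equiv t^*\pmod q,\qquad t-t_x\equiv j_0+2\pmod m.$$

There are infinitely many good horizons, and they all give $X$ the same honest labels. Let $x$ consist of these labels with flags $1$, and let $x'$ consist of the same labels with flags $0$. Let $y$ give each variable of $Y$ flag $1$, $\lambda=0$, $\tau=t_1$ and counter $0$.

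**Lemma 3** *If $t$ is good, then $f_x(t)>0$ and $f_{x'}(t)=0$.*

*Proof* Under $do(X=x)$, the honest labelling of slices $0,\dots,t$ has positive probability. It passes (T1) by definition. It passes (T2) because the paths are invariant under shifts by $q$. It passes (T3) because slice $t_x+1$ has depth congruent to $j_0+1$ modulo $m$. All flags are therefore $1$, and $Y_t=y$.

Under $do(X=x')$, a zero flag propagates along a directed path from $X$ to $Y_t$. ∎

**Lemma 4** *If $t>t_x$ and either $f_x(t)$ or $f_{x'}(t)$ is positive, then $t\ge t_1$ and $t-t_x\equiv j_0+2\pmod m$.*

*Proof* Consider an outcome with $Y_t=y$. Call the observed ancestors of $Y_t$ after slice $t_x$ *active*. They have flag $1$ and pass the tests. By (T1), applied backward from $Y_t$, each member of an active node's family has $\lambda=[j]$, where $j$ is its depth.

Next we check the guessed times. Suppose a node has flag $1$ and is reached from slice $0$ by a directed path of observed nodes. Then its $\tau$ is its true time, capped at $t_1$. This holds in slice $0$ and on $X$ by construction. Elsewhere it follows from (T1) by induction along the path. Since $\mathcal A$ is infinite, some node of $Y_t$ is reached by such a path. Hence $t\ge t_1$.

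Let $v$ be any ancestor of $Y_t$ in slice $t_x+1$. A directed path from $v$ to $Y_t$ visits an observed node in each of the $w+1$ slices $t_x+2,\dots,t_x+w+2$. Two of these nodes are copies of one metavariable. Let $u$ be the earlier one. Repeating the segment between them backward in time gives a directed path of observed nodes from slice $0$ to $u$. Thus $\tau_u$ is the true time of $u$, which is less than $t_1$. Applying (T1) along the path from $v$ to $u$ gives $\tau_v=t_x+1$.

Finally, each $\pi_i$ has a segment from depth $j_0+1$ to depth $t-t_x-1$ that stays between these depths. Every edge of the segment lies in the family of an observed node of $\mathcal W$ whose depth is between $j_0$ and $t-t_x-1$. That node is active, so (T2) applies to the edge. By (T3), $c_i=0$ at both ends of the segment. Adding the congruences along it gives $t-t_x-j_0-2\equiv0\pmod{m_i}$. This holds for every $i$. ∎

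**Theorem 2** *Fix a graph and a persistent query.*

1. *If $\sigma<\infty$, then the largest order and the largest onset among $d$-valued DCNs on the graph are both $\Theta(d^\sigma)$ as $d\to\infty$. The constants depend on the graph and the query. For suitable finite domains, the lower bound on the order holds for almost every choice of probability tables, and so for strictly positive ones.*
2. *If $\sigma=\infty$, there is a fixed $d$ for which some $d$-valued DCN has a trajectory of infinite order, and the onsets of $d$-valued DCNs are unbounded.*

*Proof* (1) Theorem 1 gives the upper bounds. By Lemmas 1, 3 and 4, the trajectory $f_x$ constructed above has order at least $m$. The onset exists by Lemma 3. By Lemma 4 it exceeds $j_0+2$ and is congruent to $j_0+2$ modulo $m$, so it exceeds $m$. An observed variable has $4q(t_1+1)m_\sigma=O(k)$ values, while $m\ge k^\sigma$. Take $k$ as large as $d$ allows.

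Now keep the domains and vary the tables, including the initial one. Complete slices, with their confounders, form a Markov chain on some finite number $N$ of states. From time $t_x+N$ on, the eigenvalue $0$ contributes nothing to $f_x$. Any linear recurrence that $f_x$ satisfies eventually therefore holds from that time on. Consequently, if the order is less than $m$, every $m\times m$ Hankel determinant starting after $t_x+N$ vanishes.

By the proof of Lemma 1, one such determinant is nonzero for our construction. It is a polynomial in the table entries, so it is nonzero almost everywhere.

(2) Use the same construction with the single path of confounders from Lemma 2. Observed nodes have no counter, so their domains are fixed. Each confounder has one counter, drawn from a distribution with support $\mathbb Z$. In (T2), replace congruence by equality.

Fix a set $J$ of positive integers. In (T3), require counter $0$ of confounders with $\lambda=j_0+1$, and a counter in $J$ of confounders with $\tau=t_x+1$. The honest labelling gives every confounder of depth $j$ the counter $j-j_0-1$.

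The proofs of Lemmas 3 and 4 now apply with the condition $t-t_x-j_0-2\in J$ in place of the congruence modulo $m$. Choose an infinite $J$ whose gaps tend to infinity and whose horizons are all congruent to $t^*$ modulo $q$. Lemma 1 gives infinite order. The onset exceeds $\min J$, which can be arbitrarily large. ∎

## 5 DCNs with Finite Dynamic Time Span

We first find the largest exponent allowed by a given span. We then show that binary variables come close to it.

### 5.1 The Largest Exponent

**Theorem 3** *Let $0\le s<w$. In a $d$-valued DCN of span at most $s$, every order is at most $d^{w(s+1)}$ and every onset is at most $s+d^{w(s+1)}$. The largest throughput among graphs of span at most $s$ is exactly $w(s+1)$.*

*Proof* The right side of (1) involves only slices $t-s-1,\dots,t$. It is the same function for every $t>t_x+s$ and every $x$. From time $t_x+s$ on, the distribution of the last $s+1$ slices therefore evolves by one matrix of size at most $d^{w(s+1)}$. This bounds the order, and Cayley–Hamilton bounds the onset. If $\sigma\ge1$, intervening on a whole slice is a persistent query, so Theorem 2 gives $\sigma\le w(s+1)$.

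For equality, take distinct metavariables $Z^1,\dots,Z^s,Y$ and confounders forming the chain

$$Z^1_{t-s}\leftrightarrow Z^2_{t-s+1}\leftrightarrow\cdots\leftrightarrow Z^s_{t-1}\leftrightarrow Y_t.\tag{2}$$

Give each member of the chain all observed nodes of the preceding slice as parents. Give $Y_t$ the other observed nodes of its own slice as further parents.

In the moral graph, each node of $V_{t-s-1}$ is joined to each node of $V_t$ through the confounders of the chain, or directly if $s=0$. We obtain one infinite path for each metavariable and each residue modulo $s+1$. No two of them share an observed node. ∎

In particular, the worst case over all finite spans is $\Theta(d^{w^2})$, against $\Theta(d^w)$ for static confounders.

### 5.2 Binary Variables

Let $w\ge4$ and $1\le s\le w-2$. Take metavariables $X,Y$ and $Z=(Z^1,\dots,Z^{w-2})$, all with values $\pm1$. Use the chain (2), with parents as above. The variables outside the chain, including $X$, are fair coins without parents. Hence conditioning on $X_{t_x}=x$ is the same as intervening on it, and every effect of $X_{t_x}$ is identifiable.

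The observed parent sets of the members of (2) partition the *context*

$$h_t=(V_{t-s-1},\dots,V_{t-1},X_t,Z_t).$$

The next lemma lets $Y_t$ depend weakly on the whole context. Its cancelling signs follow the parity models of [17]. General results on perturbations of the uniform distribution appear in [18].

**Lemma 5** *There is $\theta\in(0,1)$ such that, for every function $F$ from contexts to $[-1,1]$, some stationary DCN on this graph satisfies*

$$P(V_t\mid V_{t-1},V_{t-2},\dots)=2^{-w}\bigl(1+\theta\,Y_tF(h_t)\bigr).\tag{3}$$

*Proof* The $i$-th confounder of the chain consists of a uniform guess of the context and an independent fair sign $\kappa_i$. Put $\kappa_0=\kappa_{s+1}=1$.

A member of the chain *accepts* if the confounders it sees carry the same guess $g$, and $g$ is correct on its observed parents. A member that does not accept is a fair coin. If member $i\le s$ accepts, it takes the value $\kappa_{i-1}\kappa_i$. If $Y_t$ accepts, it has mean $\kappa_sF(g)\chi(g)$. Here $\chi(g)$ is the product of the values that $g$ assigns to the first $s$ members.

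Fix the observed values. The factor of member $i$ has the form $\frac12(1+\kappa_{i-1}\kappa_ia_i)$, where $a_i$ does not involve the signs and is zero unless the member accepts. Averaging the product of these factors over the signs leaves $2^{-s-1}(1+a_1\cdots a_{s+1})$.

All members accept exactly when all $s$ guesses equal $h_t$. The probability $\theta$ of this event does not depend on $h_t$, and on this event $a_1\cdots a_{s+1}=Y_tF(h_t)$. Thus the whole chain has $Q=2^{-s-1}(1+\theta Y_tF(h_t))$. The same averaging gives $Q=2^{-i}$ for its first $i\le s$ members.

Equation (1) now gives (3) for $t>s+1$. Start the finite Markov chain of complete slices in a stationary distribution, and extend it to negative times. Then (3) holds at all times. ∎

**Theorem 4** *Let $w\ge4$, $1\le s\le w-2$ and $n=2^{(w-3)(s+1)}$. There is a stationary binary DCN of span $s$, with a strictly positive observed distribution and a parentless treatment $X$, such that:*

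1. *Without intervention, any $s$ consecutive slices are jointly uniform.*
2. *After $do(X_{t_x}=x)$, any $s$ consecutive later slices are jointly uniform, unless they include a time $t$ with $n\mid t-t_x$.*
3. *The effect on $Y_t=1$ has onset $n$, and the trajectory has order $n+1$.*

*Proof* Write $Z_t=(K_t,L_t)$, where $K_t$ is one sign and $L_t$ is a letter from an alphabet of size $a=2^{w-3}$. Take a cyclic de Bruijn sequence $(z_j)_{j\in\mathbb Z_n}$, in which every word of length $s+1$ occurs once [19]. Define the *phase* $\phi_t$ to be the unique $j$ with

$$(L_{t-s},\dots,L_t)=(z_{j-s},\dots,z_j).$$

Generate all the $X_t,K_t,L_t$ independently and uniformly. Using independent random choices, generate signs $B_t$ as follows.

- If $\phi_{t-1}=0$ and $\phi_t=1$, then $B_t$ copies $X_{t-1}$ with probability $\theta/2$ and copies $B_{t-1}$ with probability $\theta/2$.
- If $\phi_t=\phi_{t-1}+1\ne1$, then $B_t$ copies $B_{t-1}$ with probability $\theta$.
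- Whenever it does not copy, $B_t$ is a fresh fair coin.

Put $Y_t=B_t$ if $\phi_t=0$, and $Y_t=B_tK_{t-s}$ otherwise.

Chains of copies are almost surely finite, so this process is well defined and stationary. The quantities $\phi_t,\phi_{t-1},B_{t-1},X_{t-1},K_{t-s}$ are functions of $h_t$. The process therefore satisfies (3) for some $F$ with values in $[-1,1]$. This kernel is strictly positive and has finite memory, so its stationary law is unique. By Lemma 5, that law is the observed law of a DCN.

Condition on the letters and on the copying choices. Each $B_t$ then has an *origin*, which is a fresh coin or some $X_{t'}$ with $t'<t$. The phase advances by one at every copy. Hence the origin can be $X_{t'}$ only if $\phi_t\equiv t-t'\pmod n$. Likewise, two times of phase $0$ can share an origin only if they differ by a multiple of $n$.

Consider $s$ consecutive slices. Each $Y_t$ of nonzero phase is masked by its own sign $K_{t-s}$, which lies outside these slices and is independent of $B$ and $X$. The $Y_t$ of phase $0$ have distinct origins, because $s<n$. For the same reason, none of these origins is an $X_{t'}$ within the slices. This proves (1).

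Fixing $X_{t_x}$ changes this argument only if $X_{t_x}$ is the origin of some $Y_t$ of phase $0$. That requires $n\mid t-t_x$, which proves (2).

If $t-t_x=kn$, the origin of $B_t$ is $X_{t_x}$ with probability $n^{-1}(\theta/a)^{kn}2^{-k}$. With $\gamma=2^{-1/n}\theta/a\in(0,1)$, we obtain

$$P(Y_t=1\mid do(X_{t_x}=x))=\frac12+\frac{x}{2n}\,\gamma^{\,t-t_x}\,\mathbf 1[\,n\mid t-t_x\,].$$

The onset is $n$. The sequence is a combination, with nonzero coefficients, of the powers of $n+1$ distinct numbers: $1$, and $\gamma$ times each $n$-th root of unity. Its order is therefore $n+1$. ∎

For $s=w-2$ the onset is $2^{(w-1)(w-3)}$, and Theorem 3 bounds every onset in a binary network of finite span by $2^{w^2}+w$.

For $s\ge2$, the matrices $M_t=P(V_t\mid V_{t-1},do(X))$ of [1] equal $T$ for all $t_x+2\le t<t_x+n$, with every entry equal to $2^{-w}$. A long run of such equalities is thus no proof that the effect has ended. Moreover, $F=0$ gives a DCN with the same graph, the same $T$ and the same $P(V_0)$, in which $X$ has no effect. Without a Markov assumption, these three inputs do not determine the trajectory.

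### 5.3 Late Effects Can Be Large

The effect in Theorem 4 is very small. If we drop positivity and stationarity, a late effect can accumulate.

**Theorem 5** *Let $w\ge6$ and $\eta>0$. There is a binary DCN of finite span with an identifiable effect whose onset is at least $2^{\lfloor(w-3)^2/4\rfloor}$ and whose size exceeds $1-\eta$ at some horizon.*

*Proof* Put $\ell=\lfloor(w-3)/2\rfloor$, $s+1=\lceil(w-3)/2\rceil$ and $n=2^{\ell(s+1)}$. The metavariables are $X,S,Y$, flags $F^1,\dots,F^{s+1}$, and $\ell$ fair bits forming a letter $L$. Take a de Bruijn sequence $(z_j)$ and phases as before.

The parentless variable $X$ equals $1$ with probability $\rho\in(0,1)$, so its effects are identifiable by conditioning. Let $S_t=S_{t-1}\vee X_t$. In slice $0$, set $S$, $Y$ and all flags to $0$. Use the chain

$$F^1_{t-s}\leftrightarrow\cdots\leftrightarrow F^{s+1}_t\leftrightarrow Y_t,$$

with each confounder uniform on $\mathbb Z_n$.

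Flag $F^i$ equals $1$ exactly when its confounders have a common value $j$, the letter in its slice is $z_{j-s+i-1}$, and the following conditions hold.

- For $i=1$, the preceding letter is $z_{j-s-1}$.
- For $i>1$, flag $F^{i-1}$ is $1$ in the preceding slice.
- For $i=s+1$, we also require $S_{t-1}=1$ if $j=1$, and $F^{s+1}_{t-1}=1$ otherwise.

Let $Y_t=1$ if $Y_{t-1}=1$, or if $F^{s+1}_t=1$ and the confounder of $Y_t$ is $0$. Otherwise let $Y_t=0$. Call the second alternative a *trigger* at time $t$.

If $F^{s+1}_t=1$, all confounders in its chain equal $\phi_t$, and $\phi_t=\phi_{t-1}+1$. Following the last condition backward, a trigger occurs at $t$ exactly when $t\ge n+s$, $S_{t-n}=1$, and the following event $E_t$ occurs. The letters $L_{t-n-s},\dots,L_t$ spell $z_{-n-s},\dots,z_0$, and the confounders in the chain of $F^{s+1}_{t-i}$ equal $-i$ for $0\le i<n$.

The events $E_t$ do not involve $X$. Hence $Y_t$ does not depend on $X_{t_x}$ for $t<t_x+n$.

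These events have a common positive probability that does not depend on $\rho$, and sufficiently separated ones are independent. So there is a horizon $t$ at which $P(Y_t=1\mid do(X_{t_x}=1))>1-\eta/2$ for every $\rho$. On the other hand, $P(Y_t=1\mid do(X_{t_x}=0))\le\rho t$. Take $\rho<\eta/(2t)$. ∎

## 6 Examples

In our first example we compute the throughput of the traffic networks from the introduction. Let $R^1,R^2$ be the loads and $Y$ the travel time, with arcs $R^i_t\to Y_t\to R^i_{t+1}$.

With the static confounder $R^1_t\leftrightarrow R^2_t$, give $Y_t$ the interval $[t,t+1]$ and the other nodes of slice $t$ the point $t$. This schedule has cost $1$, and $\mathcal A$ is infinite, so $\sigma=1$.

Suppose instead that a confounder $U_t$ acts on $R^1_t$ and $R^2_{t+1}$. Changing the interval of $R^2_t$ to $[t-1,t]$ gives a schedule of cost $2$. The paths

$$\dots,\ Y_{t-1},\ U_t,\ R^2_{t+1},\ Y_{t+1},\ \dots$$

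for even and odd $t$ are disjoint, so $\sigma=2$. With both confounders, all the loads lie in one infinite C-component, and $\sigma=\infty$.

Our second example shows that a finite throughput can be much larger than $w^2$. This can happen when $\hat G$ has infinite C-components but $\mathcal A$ does not.

Let $p$ be the product of the first $k\ge2$ primes, and let $h=p/2$. For each of these primes $r$, take metavariables $C^{r,i}$, $i\in\mathbb Z_r$, with arcs $C^{r,i+1}_t\to C^{r,i}_{t+1}$ and $C^{r,0}_t\to Y_t$. Add metavariables $Z,Z',K$ with the following arcs within a slice:

- $Z\to C^{r,i}$ for $i\not\equiv0\pmod r$;
- $Z'\to C^{r,i}$ for $i\not\equiv h\pmod r$;
- $K\to Z$ and $K\to Z'$.

Finally add the confounders $Z_t\leftrightarrow Z_{t+1}$ and $Z'_t\leftrightarrow Z'_{t+1}$.

The set $\mathcal A$ contains $Z$ exactly at the depths $j\not\equiv0\pmod p$, and $Z'$ exactly at the depths $j\not\equiv h\pmod p$. Its C-components are therefore finite. For each $0<i<h$, there is a path through the copies of $K$ at depths $i,h+i,2h+i,\dots$, which alternates between confounders of $Z$ and confounders of $Z'$. Hence $p/2-1\le\sigma<\infty$. Since $w$ is $4$ plus the sum of the primes, the prime number theorem gives $\sigma\ge e^{(1-o(1))\sqrt{w\ln w}}$.

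## 7 Conclusions and Future Work

The fixed-matrix formula of [1] extends to all DCNs on a graph, for a persistent query, exactly when the ancestors of the outcome contain no infinite C-component. In that case one flow value determines, up to constant factors, both the worst-case size of the matrix and the latest onset. Finite dynamic time span guarantees a fixed matrix, but raises the largest exponent from $w$ to $w^2$.

Our bounds concern exact representations, and approximate ones may be much smaller. Theorem 2 also uses a chosen initial distribution and large confounder domains. It would be useful to find the exponent of each graph when the system is stationary or the confounder domains are bounded. For binary networks of finite span, a factor of $2^{O(w)}$ remains between Theorems 3 and 4.
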